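# Smoothed Online Convex Optimization with Out-of-Order Feedback: A Memory–Regret Trade-off for Deterministic Span Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

For smoothed online convex optimization (SOCO) with delayed feedback, Yang *et al.* [2025] bound the regret through the sum of delays, and obtain their best bound when gradients arrive in order. We ask how far such guarantees can be improved on individual delay sequences, and show that the answer depends on memory. We consider deterministic algorithms that store $k$ vectors and combine them linearly with arriving gradients, using arbitrary history-dependent coefficients. The domain is a Euclidean ball of dimension at least the horizon $T$, the comparator is fixed, and the delays are known in advance. With in-order feedback, one vector is minimax optimal up to a constant. Firstly, we construct an out-of-order delay sequence on which $O(\sqrt T\log T)$ regret with switching cost is attainable, yet every $k$-vector algorithm suffers $\Omega(T^{(k+1)/(2k+1)})$, even if switching is free. Secondly, we give a $k$-vector algorithm that is within a factor $O(T^{1/(4k+2)})$ of the minimax regret with switching cost on every delay sequence. This exponent is exact for each fixed $k$, and $\Theta(\log T)$ vectors are necessary and sufficient for a constant factor in this model.

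## 1 Introduction

This paper studies the limits of smoothed online convex optimization (SOCO) with delayed feedback [Yang *et al.*, 2025]. In round $t\in[T]$, a player picks $\mathbf x_t$ from a convex set $\mathcal X\subseteq\mathbb R^n$, and pays a convex loss $f_t(\mathbf x_t)$ plus the distance it has moved. The gradient $\mathbf g_t=\nabla f_t(\mathbf x_t)$ becomes available only at the end of round $e_t=t+d_t-1$, where $d_t\ge1$ is the delay. Performance is measured by the dynamic regret with switching cost,

$$
\text{D-R-SC}(\mathbf u_1,\dots,\mathbf u_T)=\sum_{t=1}^T\big(f_t(\mathbf x_t)+\|\mathbf x_t-\mathbf x_{t-1}\|\big)-\sum_{t=1}^Tf_t(\mathbf u_t), \tag{1}
$$

where $\mathbf x_0=\mathbf 0$. The comparators have path-length $P_T=\sum_{t=1}^T\|\mathbf u_t-\mathbf u_{t-1}\|$, with $\mathbf u_0=\mathbf u_1$.

Yang *et al.* [2025] aggregate $O(\log T)$ instances of delayed online gradient descent (DOGD). Their algorithm, Smelt-DOGD, attains $O(\sqrt{dT(P_T+1)})$, where $d=\max_td_t$. If gradients arrive in order, this improves to $O(\sqrt{S(P_T+1)})$, where $S=\sum_td_t$. In their analysis, the in-order assumption and the multiple instances both serve to handle a moving comparator. For a fixed comparator, a single iterate achieves $O(\sqrt S)$ under any arrival order.

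However, $\sqrt S$ is only the worst case over delay sequences with a given sum. We show that once the target is the optimal regret for the sequence at hand, the arrival order determines how many vectors must be stored, even when $P_T=0$.

Call a deterministic algorithm a *$k$-vector algorithm* if it stores $k$ vectors, updates them by linear combinations with arriving gradients, and plays in their span. Take the unit ball in dimension $n\ge T$, a fixed comparator, and known delays. On every in-order sequence, one vector is within a factor 4 of the minimax value of (1). In contrast, we construct one out-of-order sequence whose minimax value is $O(\sqrt T\log T)$, but on which one, two, three, … vectors force regret of order

$$T^{2/3},\quad T^{3/5},\quad T^{4/7},\quad\dots$$

No rule for tuning, weighting, restarting or skipping avoids these bounds, because the coefficients may depend on the whole history.

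Furthermore, we show that these exponents are exact. We design a $k$-vector algorithm, Reservoir-DOGD, that loses a factor of at most $15\,T^{1/(4k+2)}$ on any delay sequence, including the switching cost. Our lower bound matches this factor up to a constant for fixed $k$, and up to its own logarithm for all $k$. Hence, in this setting, constant-factor optimality on every delay sequence takes $\Theta(\log T)$ vectors.

## 2 Related Work

We review work on SOCO, on delays, and on memory.

### 2.1 Dynamic Regret and SOCO

Dynamic regret goes back to Zinkevich [2003]. Zhang *et al.* [2018] reach the optimal $O(\sqrt{T(P_T+1)})$ rate with an ensemble of learning rates. This ensemble was extended to switching costs by Zhang *et al.* [2021], to delays by Wan *et al.* [2024], and to both by Yang *et al.* [2025]. More recently, Qiu *et al.* [2026] and Jacobsen *et al.* [2026] obtain dynamic regret bounds with leading term $\widetilde O(\sqrt{S(P_T+1)})$ without the in-order assumption. Our lower bounds use a fixed comparator, so they do not come from uncertainty about $P_T$.

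### 2.2 OCO with Delayed Feedback

Weinberger and Ordentlich [2002] and Joulani *et al.* [2013] handle delays in online convex optimization (OCO) with many copies of a base algorithm. Quanrud and Khashabi [2015] show that one iterate suffices for $O(\sqrt S)$ static regret. Skipping rounds with long delays, an idea from bandits [Thune *et al.*, 2019; Zimmert and Seldin, 2020], improves this to

$$O\Big(\sqrt T+\min_{E\subseteq[T]}\Big\{|E|+\sqrt{\textstyle\sum_{t\notin E}d_t}\Big\}\Big) \tag{2}$$

[Ryabchenko *et al.*, 2026a]. On our hard sequence, $\sqrt S$ is of order $T^{3/4}$ and (2) is of order $T^{2/3}$.

### 2.3 Learning with Limited Memory

The closest work is that of Ryabchenko *et al.* [2026b]. They limit the number of pending rounds that may be tracked, and recover the standard first-order rates with logarithmic capacity. In our model every gradient is delivered, and the limit concerns what is kept afterwards.

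Lu and Hazan [2022] reduce the number of experts needed for near-optimal adaptive regret, and prove a limitation of their own technique. Lower bounds in bits are known for offline convex optimization [Marsden *et al.*, 2022] and for experts [Peng and Rubinstein, 2023]. Our model is a bounded-memory form of the linear-span assumption [Nesterov, 2004], in the spirit of Arjevani *et al.* [2016], but with unrestricted coefficients. We are not aware of an earlier lower bound on stored vectors that arises from the arrival order.

## 3 Main Results

We first state the assumptions. We then present the hard delay sequences, the algorithm, and the resulting trade-off. Proofs are in Section 4.

### 3.1 Assumptions

Feedback after round $T$ affects no decision, so we assume $e_t\le T$. Let $I_t=\{t,\dots,e_t\}$ and $\mathcal F_t=\{s\mid e_s=t\}$. Algorithms may know $\mathbf d=(d_1,\dots,d_T)$. *Static regret* means (1) with a fixed comparator and without the switching cost.

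**Assumption 1.** ***(Convex losses)*** *Each $f_t$ is convex, with gradients of norm at most $G$ on $\mathcal X$, where $G\ge1$.*

**Assumption 2.** ***(Bounded domain)*** *The set $\mathcal X$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$.*

Lower bounds and optimality claims concern the following special case.

**Assumption 3.** ***(High-dimensional ball)*** *Assumption 1 holds with $G=1$, and $\mathcal X$ is the unit Euclidean ball of $\mathbb R^n$ with $n\ge T$.*

The last assumption is used only for comparison.

**Assumption 4.** ***(In-order property)*** *$e_1\le e_2\le\dots\le e_T$.*

**Definition 1.** *A deterministic algorithm is a $k$-vector algorithm if it maintains linear subspaces $V_t\subseteq\mathbb R^n$ such that $V_1=\{\mathbf 0\}$ and*

$$\dim V_t\le k,\qquad \mathbf x_t\in V_t,\qquad V_{t+1}\subseteq V_t+\operatorname{span}\{\mathbf g_s\mid s\in\mathcal F_t\}.$$

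*Subject to this, $V_t$ and $\mathbf x_t$ may be arbitrary functions of $\mathbf d$ and of all feedback received before round $t$.*

Projection onto the ball is a rescaling, so DOGD is a 1-vector algorithm there. A weighted average of $k$ DOGD instances is a $k$-vector algorithm, however its weights are computed.

Under Assumption 3, let $\mathcal R_k(\mathbf d)$ be the infimum, over $k$-vector algorithms, of the worst-case value of (1) with $\mathbf u_1=\dots=\mathbf u_T$. Let $\mathcal R^*(\mathbf d)$ be the same infimum over all algorithms, with randomized ones evaluated in expectation on fixed loss sequences.

### 3.2 Nested Delays

Fix integers $m,q\ge2$. An *$(m,q)$-forest* consists of at least $q$ complete $q^2$-ary trees with $m$ levels. Leaves have level 1 and roots have level $m$. A node $v$ of level $j$ has weight $w_v=q^{j-1}$. If the forest has $N$ leaves, level $j$ has $N_j=Nq^{-2(j-1)}$ nodes, so

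$$\sum_{v\text{ of level }j}w_v^2=N\qquad\text{for every }j. \tag{3}$$

Traverse the forest depth-first. A node *opens* when the traversal enters it, and *closes* when the traversal leaves its subtree. When $v$ opens, it receives a block of $w_v$ consecutive rounds. The gradients of this block arrive when $v$ closes, that is, at the end of the round of its last leaf. The forest uses $\sum_jNq^{-(j-1)}<2N$ rounds.

For $T\ge2q^{2m-1}$, take $\lfloor T/(2q^{2m-2})\rfloor$ trees, so that $T/3\le N\le T/2$. Give the remaining rounds delay 1, and call the resulting sequence $\mathbf d^{m,q}$.

**Theorem 1.** *Under Assumption 3, let $m,q\ge2$ and $T\ge2q^{2m-1}$.*

*(a) We have $\mathcal R_m(\mathbf d^{m,q})\le9m\sqrt T$.*

*(b) For every $k$-vector algorithm with $k<m$, there are linear losses on which its static regret under $\mathbf d^{m,q}$ is at least $(m-k)\sqrt{qT}/22$.*

**Remark 1.** Fix $k$, take $m=k+1$, and let $q$ be of order $T^{1/(2k+1)}$. Then $k+1$ vectors give regret $O(\sqrt T)$, and removing a single vector costs a factor of order $T^{1/(4k+2)}$.

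One of these sequences is hard for all $k$ at once.

**Corollary 1.** *Under Assumption 3, let $T\ge16$, $m=\lfloor\frac12\log_2T\rfloor$ and $\mathbf d=\mathbf d^{m,2}$. Then $\mathcal R_m(\mathbf d)\le5\sqrt T\log_2T$. For every $k\ge1$, every $k$-vector algorithm has worst-case static regret at least $T^{(k+1)/(2k+1)}/40$ under $\mathbf d$.*

**Remark 2.** In this sequence, a fraction of order $2^{-j}$ of the rounds has delay of order $4^j$. Thus $S=\Theta(T^{3/2})$, and the level with $2^j\approx T^{1/3}$ forces (2) to be of order $T^{2/3}$. Here skipping is optimal in order among 1-vector algorithms, but polynomially worse than what is possible.

### 3.3 Reservoir-DOGD

One could run a separate learner for each level, but alternating between learners incurs switching costs. We instead play a single point $\mathbf x$, and let the other vectors record where it was when the pending gradients were queried.

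Call weights $a_1,\dots,a_T\in[1,\infty]$ *admissible* if

$$\sum_{t:\,\tau\in I_t}\frac1{a_t}\le1\qquad\text{for every }\tau\in[T]. \tag{4}$$

A round with $a_t=\infty$ is skipped. Condition (4) resembles the capacity constraint of Ryabchenko *et al.* [2026b], but we use it without sampling.

The point $\mathbf x$ starts with mass $W=2$. Each round of weight $\alpha_i$, $i\ge2$, moves mass $1/\alpha_i$ from $\mathbf x$ into a reservoir $\mathbf y_i$. When its gradient arrives, that much mass takes a gradient step and is averaged back into $\mathbf x$. Such mass-conserving averaging is familiar from gossip algorithms [Kempe *et al.*, 2003].

**Algorithm 1** Reservoir-DOGD

**Require:** a learning rate $\eta$, values $1\le\alpha_1<\dots<\alpha_k$, and admissible weights $a_t\in\{\alpha_1,\dots,\alpha_k,\infty\}$.

Initialize $\mathbf x=\mathbf y_2=\dots=\mathbf y_k=\mathbf 0$, $c_2=\dots=c_k=0$ and $W=2$. In each round $t$:

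1. Play $\mathbf x_t=\mathbf x$.
2. If $a_t=\alpha_i$ with $i\ge2$, set $\mathbf y_i\leftarrow(c_i\mathbf y_i+\mathbf x)/(c_i+1)$, then $c_i\leftarrow c_i+1$ and $W\leftarrow W-1/\alpha_i$.
3. For each $s\in\mathcal F_t$ with $a_s<\infty$:
   - (a) If $a_s=\alpha_1$, set $\mathbf x\leftarrow\Pi_{\mathcal X}[\mathbf x-\eta\mathbf g_s/W]$.
   - (b) If $a_s=\alpha_i$ with $i\ge2$, set $\mathbf x\leftarrow\Pi_{\mathcal X}\Big[\dfrac{W\mathbf x+\mathbf y_i/\alpha_i-\eta\mathbf g_s}{W+1/\alpha_i}\Big]$, then $c_i\leftarrow c_i-1$ and $W\leftarrow W+1/\alpha_i$.

Here $\Pi_{\mathcal X}$ is the Euclidean projection, which is called at most once per gradient. On the ball, Algorithm 1 is a $k$-vector algorithm.

**Theorem 2.** *Under Assumptions 1 and 2, for any $\mathbf u_1,\dots,\mathbf u_T\in\mathcal X$, Algorithm 1 ensures*

$$\text{D-R-SC}(\mathbf u_1,\dots,\mathbf u_T)\le\frac{D^2+3DP_T}{\eta}+5\eta G^2\sum_{t:\,a_t<\infty}a_t+GD\,\big|\{t\mid a_t=\infty\}\big|.$$

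### 3.4 The Memory–Regret Trade-off

Combining the two sides gives our main result.

**Theorem 3.** *Under Assumption 3, let $T\ge2$, $k\ge1$ and $\rho=T^{1/(4k+2)}$.*

*(a) If $\mathbf d$ satisfies Assumption 4, then $\mathcal R_1(\mathbf d)\le4\,\mathcal R^*(\mathbf d)$.*

*(b) Over all delay sequences of length $T$,*

$$\frac{\rho}{2200\min\{k,\,1+\ln\rho\}}\ \le\ \max_{\mathbf d}\frac{\mathcal R_k(\mathbf d)}{\mathcal R^*(\mathbf d)}\ \le\ 15\rho .$$

**Remark 3.** For fixed $k$, the ratio in (b) is $\Theta(T^{1/(4k+2)})$. If $k$ grows with $T$, the ratio is bounded exactly when $\rho$ is, that is, exactly when $k=\Omega(\log T)$.

## 4 Analysis

Section 4.1 gives a benchmark for unrestricted algorithms. Sections 4.2 to 4.4 prove the memory lower bound, and Sections 4.5 and 4.6 prove the remaining statements.

### 4.1 A Benchmark

Define $\Lambda=\max_\pi\sum_t\sqrt{\pi(I_t)}$, where $\pi$ ranges over probability distributions on $[T]$. The uniform distribution shows that $\Lambda\ge\sqrt T$.

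**Lemma 1.** *There are admissible weights with $\sum_ta_t=\Lambda^2$. Under Assumption 3, every algorithm has expected static regret at least $\Lambda$ on some sequence of linear losses.*

*Proof.* Let $\pi$ be a maximizer. Every $\pi(I_t)$ is positive, since otherwise a small step toward the uniform distribution would increase the objective. The derivative toward the point mass at $\tau$ is nonpositive, which gives $\sum_{t:\tau\in I_t}\pi(I_t)^{-1/2}\le\Lambda$. Hence the weights $a_t=\Lambda\sqrt{\pi(I_t)}$ are admissible and sum to $\Lambda^2$.

Let $\mathbf u$ be the unit vector whose coordinate $\tau\in[T]$ is $\pm\sqrt{\pi(\tau)}$, with independent uniform signs. Let $-\mathbf g_t$ be the restriction of $\mathbf u$ to $I_t$, normalized to unit length, and let $f_t=\langle\mathbf g_t,\cdot\rangle$. Gradients received before round $t$ involve only coordinates $\tau<t$. So $\mathbb E\langle\mathbf g_t,\mathbf x_t\rangle=0$, while $\sum_t\langle\mathbf g_t,\mathbf u\rangle=-\Lambda$. ∎

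### 4.2 A Quadratic Game

Fix an $(m,q)$-forest with $N$ leaves, and let $k<m$. A learner holds a list $\mathbf z$ of vectors, initially $k$ zeros. The game follows the traversal.

- When $v$ opens, the learner picks a real matrix $A_v$ with $k$ rows and a vector $b_v\in\mathbb R^k$. It replaces $\mathbf z$ by the list of $k$ linear combinations $A_v\mathbf z$, and then plays $\mathbf p_v=b_v^\top\mathbf z$.
- When $v$ closes, an adversary picks $\mathbf h_v$ with $\|\mathbf h_v\|\le w_v$, which is appended to $\mathbf z$.

Both players see all previous moves. The adversary's payoff is

$$J=\Big\|\sum_v\mathbf h_v\Big\|^2-2\sum_v\langle\mathbf h_v,\mathbf p_v\rangle .$$

**Lemma 2.** *If the dimension is at least the number of nodes, the adversary can guarantee $J\ge\beta:=(m-k)^2qN/40$.*

We derive this from a dual statement about scalars. A *plan* is a complete sequence $(A_v,b_v)_v$. For a random plan, real random variables $(h_v)_v$ are *adapted* if each $h_v$ is a function of the part of the plan chosen before $v$ closes. Let $J(h)$ denote the payoff in dimension one.

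**Lemma 3.** *Consider a random plan with finite support, and adapted $\lambda_v\ge0$ such that*

$$\mathbb E\,J(h)\le\mathbb E\sum_v\lambda_vh_v^2\qquad\text{for all adapted real }h. \tag{5}$$

*Then $\mathbb E\sum_vw_v^2\lambda_v\ge\beta$.*

*Proof of Lemma 2.* As in performance estimation [Drori and Teboulle, 2014], we work with Gram matrices. A *position* is a node $v$ together with the part of a plan chosen before $v$ closes. Let $\mathcal K$ be the set of positive semidefinite kernels on positions whose diagonal entries are at most the corresponding $w_v^2$. This set is convex, and it is compact in the product topology.

A plan $\omega$ visits one position per node, and expresses each $\mathbf p_v$ as a fixed linear combination of the adversary's vectors. So $J$ is a linear function of their Gram matrix. Let $J(\omega,K)$ be its value when this matrix is the restriction of $K\in\mathcal K$ to the visited positions.

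Fix a random plan with finite support. Maximizing $\mathbb EJ(\omega,K)$ over $\mathcal K$ is a finite semidefinite program on the positions of positive probability, since a kernel on them extends by zero. The program is bounded and strictly feasible, so strong duality holds and the dual optimum is attained. Divide the optimal multiplier of each diagonal constraint by the probability of its position. This gives adapted $\lambda_v\ge0$. Dual feasibility is exactly (5), and the dual value is $\mathbb E\sum_vw_v^2\lambda_v$. By Lemma 3, the maximum is at least $\beta$.

By the minimax theorem, for each finite set of plans there is a $K$ with $J(\omega,K)\ge\beta$ on that set. By compactness, one $K$ works for all plans.

When $v$ closes, the adversary knows the current position. It picks $\mathbf h_v$ whose inner products with itself and with the earlier vectors agree with $K$, which requires at most one new dimension. Whatever the learner does, its moves form some plan $\omega$, and the payoff is $J(\omega,K)\ge\beta$. ∎

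### 4.3 Proof of Lemma 3

We study the value function of (5), which is a storage function in the sense of Willems [1972]. From it we extract a positive semidefinite matrix of rank at most $k$. If the multipliers are small, this matrix makes the $m$ open nodes nearly orthogonal to each other, yet all correlated with the gradient sum. It is then an approximate orthogonal representation with a handle [Lovász, 1979], which cannot have rank below $m$.

For a matrix $X\succ0$, write $X[I]$ for a principal submatrix and $X(y)$ for $y^\top Xy$. We use two standard facts.

- **(F1)** Minimizing $X(y)$ over the coordinates outside $I$ gives the form with matrix $(X^{-1}[I])^{-1}$.
- **(F2)** For random $X\succ0$, we have $(\mathbb EX)^{-1}\preceq\mathbb E[X^{-1}]$.

Adding $\varepsilon>0$ to every $\lambda_v$ and letting $\varepsilon\to0$ at the end, we may assume that $\lambda_v>0$ and that (5) is strict for $h\ne0$.

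**Step 1: The value function.** In this proof, time $\tau$ counts openings and closings, and $\mathbb E_\tau$ conditions on the part of the plan chosen by time $\tau$. The *state* is $(z,y)$. Here $z$ is the learner's list, now of scalars. The vector $y$ has a coordinate $y_v=p_v$ for each open node, and a coordinate $y_\star$ holding the running sum of the inputs $h_v$. Let $\mathbf 1_\star$ be the unit vector of this last coordinate.

Starting from an arbitrary state at time $\tau$, define

$$Q_\tau(z,y)=\sup_h\ \mathbb E_\tau\Big[\Big(y_\star+\sum_vh_v\Big)^2-\sum_v\big(2h_vp_v+\lambda_vh_v^2\big)\Big],$$

where the sums run over nodes closing after time $\tau$, and $h$ is adapted.

The objective is a quadratic form in $(z,y,h)$. At the zero state it is negative definite in $h$. To see this, apply (5) to inputs that vanish up to time $\tau$ and outside the conditioning event. Hence $Q_\tau$ is a finite quadratic form, and $h=0$ shows that it is nonnegative.

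At the final time, $Q_\tau=y_\star^2$. If $v$ opens or closes at time $\tau$, then, respectively,

$$Q_{\tau-1}(z,y)=\mathbb E_{\tau-1}\,Q_\tau\big(A_vz,\ (y,\,b_v^\top A_vz)\big), \tag{6}$$

$$Q_{\tau-1}\big(z,(y,p)\big)=\max_{h\in\mathbb R}\big\{Q_\tau\big((z,h),\,y+h\mathbf 1_\star\big)-2hp-\lambda_vh^2\big\}. \tag{7}$$

Define the quadratic forms $L_\tau(y)=\min_zQ_\tau(z,y)$ and $U_\tau(y)=Q_\tau(0,y)$, so that $L_\tau\preceq U_\tau$. At an opening, (6) gives

$$L_{\tau-1}(y)\ge\mathbb E_{\tau-1}\min_pL_\tau(y,p),\qquad U_{\tau-1}(y)\ge\mathbb E_{\tau-1}\min_pU_\tau(y,p). \tag{8}$$

At a closing, (7) gives, for every $h$,

$$L_{\tau-1}(y,p)\ge L_\tau(y+h\mathbf 1_\star)-2hp-\lambda_vh^2,\qquad U_{\tau-1}(y,p)\ge U_\tau(y). \tag{9}$$

Backward induction shows that $L_\tau\succ0$: in (9), take $h=0$ if $y\neq0$, and $h=-p/\lambda_v$ otherwise. We may therefore define

$$\Gamma^\tau=L_\tau^{-1},\qquad\Delta^\tau=U_\tau^{-1},\qquad B^\tau=\Gamma^\tau-\Delta^\tau\succeq0 .$$

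Just after an opening, $z$ has $k$ entries. Then $U_\tau-L_\tau$ has rank at most $k$, by the Schur complement formula. Since $B^\tau=\Gamma^\tau(U_\tau-L_\tau)\Delta^\tau$, we get

$$\operatorname{rank}B^\tau\le k\qquad\text{just after every opening.} \tag{10}$$

**Step 2: Monotonicity.** Suppose $v$ closes at time $\tau$, and take any vector $\xi$ and scalar $\zeta$. Use (9) with $h=-\zeta$, together with $L_\tau(y')\ge2\xi^\top y'-\Gamma^\tau(\xi)$. This yields

$$2\xi^\top y+2\zeta p-L_{\tau-1}(y,p)\le\Gamma^\tau(\xi)+2\zeta\xi_\star+\lambda_v\zeta^2 .$$

Maximizing over $(y,p)$, we obtain

$$\Gamma^{\tau-1}\preceq\begin{pmatrix}\Gamma^\tau&\mathbf 1_\star\\ \mathbf 1_\star^\top&\lambda_v\end{pmatrix}. \tag{11}$$

Now consider any event, and let $I$ be the set of indices present both before and after it. Then

$$\Gamma^{\tau-1}[I]\preceq\mathbb E_{\tau-1}\Gamma^\tau[I],\qquad\Delta^{\tau-1}[I]\preceq\mathbb E_{\tau-1}\Delta^\tau[I]. \tag{12}$$

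At an opening, both claims follow from (8), (F1) and (F2). At a closing, the first follows from (11), and the second from (9) and (F1).

In particular, $\Delta^\tau_{\star\star}\le\Gamma^\tau_{\star\star}\le1$, and $\Delta^\tau_{vv}\le\Gamma^\tau_{vv}\le\mathbb E_\tau\lambda_v$ while $v$ is open. Put $\mu_v=\mathbb E\lambda_v$ and $\mu_\star=1$. For each index $o$ of $y$, the function

$$\phi_o(\tau)=\mathbb E\,\Gamma^\tau_{oo}+\mathbb E\,\Delta^\tau_{oo}$$

lies in $[0,2\mu_o]$, and both of its terms are nondecreasing while $o$ is present.

**Step 3: Off-diagonal entries.** Let $v$ be open at time $\tau$, and let $o$ be a proper ancestor of $v$ or the index $\star$. Let $\tau_0$ be the time just before $v$ opens, and $\tau_1$ the time just after it closes. Put $\delta(o,v)=\phi_o(\tau_1)-\phi_o(\tau_0)$. Let $\chi=1$ if $o=\star$, and $\chi=0$ otherwise. We claim that

$$\mathbb E\,|B^\tau_{ov}-\chi|\le\sqrt{2\mu_v\,\delta(o,v)} . \tag{13}$$

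For $\Gamma$, we look forward to $\tau_1$. By (11) and (12),

$$\begin{pmatrix}\Gamma^\tau_{oo}&\Gamma^\tau_{ov}\\ \Gamma^\tau_{ov}&\Gamma^\tau_{vv}\end{pmatrix}\preceq\begin{pmatrix}\mathbb E_\tau\Gamma^{\tau_1}_{oo}&\chi\\ \chi&\mathbb E_\tau\lambda_v\end{pmatrix}.$$

The difference is positive semidefinite, so $(\Gamma^\tau_{ov}-\chi)^2\le(\mathbb E_\tau\lambda_v)(\mathbb E_\tau\Gamma^{\tau_1}_{oo}-\Gamma^\tau_{oo})$. By Cauchy–Schwarz and monotonicity,

$$\mathbb E|\Gamma^\tau_{ov}-\chi|\le\sqrt{\mu_v\big(\mathbb E\Gamma^{\tau_1}_{oo}-\mathbb E\Gamma^{\tau_0}_{oo}\big)} .$$

For $\Delta$, we look back to $\tau_0$. Let $I$ be the set of indices present at $\tau_0$. If $z=0$ at that time and the inputs are zero until $\tau$, then $z$ and all new plays remain zero. Hence $U_{\tau_0}\preceq\ $ is bounded below by this restricted strategy, namely $U_{\tau_0}\succeq\mathbb E_{\tau_0}U_\tau[I]$. By (F2), $\Delta^{\tau_0}\preceq\mathbb E_{\tau_0}\big[(U_\tau[I])^{-1}\big]$.

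By (F1) with $X=\Delta^\tau$, the $(o,o)$ entry of $(U_\tau[I])^{-1}$ is at most $\Delta^\tau_{oo}-(\Delta^\tau_{ov})^2/\Delta^\tau_{vv}$. Therefore

$$\mathbb E\big[(\Delta^\tau_{ov})^2/\Delta^\tau_{vv}\big]\le\mathbb E\Delta^\tau_{oo}-\mathbb E\Delta^{\tau_0}_{oo}.$$

Since $\mathbb E\Delta^\tau_{vv}\le\mu_v$, Cauchy–Schwarz and monotonicity give

$$\mathbb E|\Delta^\tau_{ov}|\le\sqrt{\mu_v\big(\mathbb E\Delta^{\tau_1}_{oo}-\mathbb E\Delta^{\tau_0}_{oo}\big)} .$$

Adding the bounds for $\Gamma$ and $\Delta$ proves (13).

**Step 4: Averaging over leaves.** Choose a uniformly random leaf, independently of the plan, and let $B$ be the matrix $B^\tau$ just after it opens. One node of each level is open, and it is uniform within its level. We index $B$ by $\star$ and the levels $1,\dots,m$.

Let $M_j$ be the average of $\mu_v$ over level $j$, and let $M=\sum_jM_j$. By (3), $\mathbb E\sum_vw_v^2\lambda_v=NM$.

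Nodes of one level are open during disjoint periods. So $\delta(o,v)$ sums to at most $2\mu_o$ over the level-$j$ descendants $v$ of $o$, where every node counts as a descendant of $\star$. For $j<l$, (13) and Cauchy–Schwarz now give

$$\mathbb E|B_{lj}|\le\sqrt{2M_j\cdot\frac{2M_lN_l}{N_j}}\le\frac{M_j+M_l}{q^{\,l-j}},\qquad\mathbb E|B_{\star j}-1|\le2\sqrt{\frac{M_j}{N_j}} ,$$

where the second bound holds for every $j$.

Put $r_j=\sum_{l\in[m]\setminus\{j\}}|B_{lj}|$. We have $\sum_{i\ge1}q^{-i}\le2/q$. Since $N_m\ge q$, we also have $\sum_j1/N_j\le4/(3q)$. Hence

$$\mathbb E\sum_jr_j\le\frac{8M}{q},\qquad\mathbb E\sum_j|B_{\star j}-1|\le\frac4{\sqrt3}\sqrt{\frac Mq}. \tag{14}$$

**Step 5: The rank argument.** The levels with $B_{jj}>r_j$ index a strictly diagonally dominant principal submatrix, which is nonsingular. By (10), there are at most $k$ such levels. So there is a set $Y$ of $m-k$ levels with $B_{jj}\le r_j$, and thus $\sum_{j,l\in Y}B_{jl}\le2\sum_jr_j$.

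Since $B\succeq0$ and $B_{\star\star}\le1$, Cauchy–Schwarz gives $\sum_{j\in Y}B_{\star j}\le(2\sum_jr_j)^{1/2}$. Consequently, on every outcome,

$$m-k\le\sum_j|B_{\star j}-1|+\Big(2\sum_jr_j\Big)^{1/2}.$$

Taking expectations and using (14), we get $m-k\le(4/\sqrt3+4)\sqrt{M/q}$. As $(4/\sqrt3+4)^2<40$, it follows that $NM\ge\beta$. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* (a) Give weight $mq^{j-1}$ to the rounds of level $j$, and weight $m$ to the padding rounds. At most one block per level is pending at any time, and each contributes at most $1/m$ to (4). So the weights are admissible. They take $m$ values, and by (3) their sum is at most $m^2N+mT\le m^2T$. Theorem 2 with $G=1$, $D=2$ and $P_T=0$ gives $4/\eta+5\eta m^2T$, which is at most $9m\sqrt T$ for the best $\eta$.

(b) Let $R$ be the supremum of the algorithm's static regret over linear losses. Taking $\pi$ uniform on the rounds of the leaves gives $\Lambda\ge\sum_jN_jq^{j-1}/\sqrt{N_j}=m\sqrt N$. Hence $R\ge m\sqrt N$ by Lemma 1.

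We turn the algorithm into a learner for the quadratic game, by learning a scale separately from a direction as in Cutkosky and Orabona [2018]. Use the loss $\langle\mathbf h_v/w_v,\cdot\rangle$ throughout the block of $v$, and zero loss outside the forest. Let $\bar{\mathbf x}_v$ be the algorithm's average decision in this block. Put $\ell_v=\langle\mathbf h_v,\bar{\mathbf x}_v\rangle$, so that $|\ell_v|\le w_v$.

Let $\theta_v$ be the sum of $\ell_{v'}$ over earlier nodes $v'$ of the same level. All of these have closed before $v$ opens. The learner plays $\mathbf p_v=2m\theta_v\bar{\mathbf x}_v$.

This move is legal. Let $t$ be the first round of the block. No nonzero gradient arrives between its first and last decisions, so $\bar{\mathbf x}_v$ is determined when $v$ opens and lies in $V_t$. By Definition 1, the learner can choose $A_v$ so that its list spans $V_t$.

Run the adversary of Lemma 2 against this learner. The algorithm is deterministic and sees $\mathbf h_v$ only when $v$ closes, so it behaves identically when the resulting losses are fixed in advance. Write $\mathbf s=\sum_v\mathbf h_v$ and $\ell=\sum_v\ell_v$. The static regret against the best point of the ball is $\ell+\|\mathbf s\|$, so $\|\mathbf s\|\le R-\ell$.

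Cauchy–Schwarz over the levels, together with (3), gives

$$\ell^2\le m\sum_v\big(2\theta_v\ell_v+\ell_v^2\big)\le\sum_v\langle\mathbf h_v,\mathbf p_v\rangle+m^2N .$$

Since $\|\mathbf s\|^2\le2R^2+2\ell^2$, we obtain $\beta\le J\le2R^2+2m^2N\le4R^2$. That is,

$$R\ge(m-k)\sqrt{qN/160}. \tag{15}$$

The claim follows from $N\ge T/3$ and $\sqrt{480}<22$. ∎

*Proof of Corollary 1.* The upper bound follows from Theorem 1(a). For the lower bound, let $i$ be the largest integer with $2^{i(2k+1)}\le N$. We claim that $R\ge\sqrt{2^iN/160}$. For $i=0$, this follows from Lemma 1.

For $i\ge1$, we have $2ki+2\le i(2k+1)+1\le\log_2T$, so $1+ki\le m$. The levels $1,1+i,\dots,1+ki$ form a $(k+1,2^i)$-forest with $N$ leaves and $N/4^{ki}\ge2^i$ roots. Its blocks and arrivals occur in depth-first order, and $R\ge m\sqrt N\ge(k+1)\sqrt N$. So the proof of (15) applies to this forest, with zero loss in all other rounds, and gives the claim.

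Finally, $2^i\ge N^{1/(2k+1)}/2$, $N\ge T/3$ and $3^{2/3}\sqrt{320}<40$. ∎

### 4.5 Proof of Theorem 2

A skipped round adds at most $GD$ to the regret and causes no movement. From now on, we consider only the other rounds.

Call a round *pending* from its Step 2 until its gradient is processed. The total mass $W+\sum_ic_i/\alpha_i$ always equals 2. By (4), $W\ge1$, and at most $\alpha_1$ rounds of weight $\alpha_1$ are pending. All stored points lie in $\mathcal X$.

For a pending round $s$, let $\mathbf r_s$ be the current value of $\mathbf x$ if $a_s=\alpha_1$, and the current value of $\mathbf y_i$ if $a_s=\alpha_i$ with $i\ge2$. With $\mathbf u$ denoting the current round's comparator, define

$$\Phi=W\|\mathbf x-\mathbf u\|^2+\sum_{i\ge2}\frac{c_i}{\alpha_i}\|\mathbf y_i-\mathbf u\|^2,\qquad\mathcal E=\sum_{s\text{ pending}}\|\mathbf x_s-\mathbf r_s\|,\qquad\Psi=\frac{\Phi}{2\eta}+G\mathcal E .$$

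The term $\mathcal E$ charges staleness to movement, as in Qiu *et al.* [2026] and Ryabchenko *et al.* [2026a]. Initially $\Psi\le D^2/\eta$, and always $\Psi\ge0$. Changes of the comparator increase $\Psi$ by at most $2DP_T/\eta$ in total. Below, primes denote values after an update.

**The update in Step 2.** Let $\gamma=\|\mathbf x-\mathbf y_i\|$. The update decreases $\Phi$ by $\frac{c_i}{c_i+1}\gamma^2/\alpha_i$. It moves $\mathbf y_i$ by $\gamma/(c_i+1)$, which affects $c_i$ terms of $\mathcal E$, and it creates a new term equal to $\frac{c_i}{c_i+1}\gamma$. Hence

$$\Psi'-\Psi\le\frac{c_i}{c_i+1}\Big(2G\gamma-\frac{\gamma^2}{2\eta\alpha_i}\Big)\le2\eta G^2a_t. \tag{16}$$

**The update in Step 3.** Let $\gamma=\|\mathbf x'-\mathbf x\|$. Removing $s$ from the pending rounds lowers $G\mathcal E$ by at least $\langle\mathbf g_s,\mathbf x_s-\mathbf r_s\rangle$. Moving $\mathbf x$ raises it by at most $G\alpha_1\gamma$. Since $1+G\alpha_1\le2Ga_s$,

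$$\langle\mathbf g_s,\mathbf x_s-\mathbf u\rangle+\gamma+\Psi'-\Psi\le\langle\mathbf g_s,\mathbf r_s-\mathbf u\rangle+\frac{\Phi'-\Phi}{2\eta}+2Ga_s\gamma. \tag{17}$$

We show that the right side is at most $\frac52\eta G^2a_s$.

In case (a), $\Phi'-\Phi\le-2\eta\langle\mathbf g_s,\mathbf x-\mathbf u\rangle+\eta^2G^2$ and $\gamma\le\eta G$, which suffices.

In case (b), put $\mathbf v=\mathbf y_i-\eta a_s\mathbf g_s$. The point $\tilde{\mathbf x}$ before projection is the mean of $\mathbf x$ and $\mathbf v$ with masses $W$ and $1/a_s$. Therefore

$$W\|\mathbf x-\mathbf u\|^2+\frac{\|\mathbf v-\mathbf u\|^2}{a_s}=W'\|\tilde{\mathbf x}-\mathbf u\|^2+a_sWW'\|\tilde{\mathbf x}-\mathbf x\|^2\ge W'\|\mathbf x'-\mathbf u\|^2+a_s\gamma^2 .$$

Expanding $\|\mathbf v-\mathbf u\|^2$ gives

$$\Phi'-\Phi\le-2\eta\langle\mathbf g_s,\mathbf y_i-\mathbf u\rangle+\eta^2G^2a_s-a_s\gamma^2 .$$

This suffices too, because $2G\gamma-\gamma^2/(2\eta)\le2\eta G^2$.

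**Summation.** Adding (16) and (17) over all updates, we obtain

$$\sum_s\langle\mathbf g_s,\mathbf x_s-\mathbf u_{e_s}\rangle+\sum_{t=1}^T\|\mathbf x_t-\mathbf x_{t-1}\|\le\frac{D^2+2DP_T}{\eta}+\frac92\eta G^2\sum_sa_s .$$

It remains to replace $\mathbf u_{e_s}$ by $\mathbf u_s$. By Young's inequality and $\|\mathbf u_{e_s}-\mathbf u_s\|\le D$,

$$\langle\mathbf g_s,\mathbf u_{e_s}-\mathbf u_s\rangle\le\frac{\eta G^2a_s}{2}+\frac{D}{2\eta a_s}\sum_{\tau\in I_s}\|\mathbf u_\tau-\mathbf u_{\tau-1}\| .$$

By (4), the last terms sum to at most $DP_T/(2\eta)$. Convexity of the losses completes the proof. ∎

### 4.6 Proof of Theorem 3

Lemma 1 gives $\mathcal R^*(\mathbf d)\ge\Lambda$ for every $\mathbf d$.

**Part (a).** We use the following bound from Theorem 1 in the extended version of Wan *et al.* [2024]: on the unit ball with $G=1$, DOGD with learning rate $\eta$ has static regret at most $1/\eta+\eta S$. Its switching cost is at most $\eta T\le\eta S$. Hence $\mathcal R_1(\mathbf d)\le2\sqrt{2S}$.

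Partition $[T]$ into intervals $I_{t_1},I_{t_2},\dots$, where $t_1=1$ and $t_{i+1}=e_{t_i}+1$. Let $n_i$ be their lengths, with $n_i=0$ beyond the last interval. By Assumption 4, each $t\in I_{t_i}$ satisfies $e_{t_i}\in I_t$ and $d_t\le n_i+n_{i+1}$. So $S\le2\sum_in_i^2$.

Choosing $\pi(e_{t_i})$ proportional to $n_i^2$ gives $\Lambda\ge(\sum_in_i^2)^{1/2}\ge\sqrt{S/2}$. Thus $\mathcal R_1(\mathbf d)\le4\Lambda$.

**Part (b), upper bound.** Take the weights of Lemma 1, and set $\alpha_i=\rho^{2i}\Lambda^2/T$ for $i\in[k]$. Round each weight up to the next $\alpha_i$, or to $\infty$ if it exceeds $\alpha_k$. This preserves admissibility.

The finite weights now sum to at most $T\alpha_1+\rho^2\Lambda^2=2\rho^2\Lambda^2$. The number of skipped rounds is at most $\Lambda^2/\alpha_k=\rho\sqrt T\le\rho\Lambda$. By Theorem 2,

$$\mathcal R_k(\mathbf d)\le\min_{\eta>0}\Big\{\frac4\eta+10\eta\rho^2\Lambda^2\Big\}+2\rho\Lambda\le15\rho\Lambda .$$

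**Part (b), lower bound.** We first show that, for every $m>k$,

$$\max_{\mathbf d}\frac{\mathcal R_k(\mathbf d)}{\mathcal R^*(\mathbf d)}\ge\frac1{400}\Big(1-\frac km\Big)T^{1/(4m-2)}. \tag{18}$$

Let $q=\lfloor(T/2)^{1/(2m-1)}\rfloor$, so that $q\ge T^{1/(2m-1)}/4$. If $q\ge2$, Theorem 1 bounds the ratio below by $(1-k/m)\sqrt q/198$, which gives (18). If $q=1$, the right side of (18) is below 1, and the claim is trivial.

Now put $\kappa=1+\ln\rho$ and $m=k+\lceil k/\kappa\rceil$. Then $2m-1\le(2k+1)(1+1/\kappa)$, so

$$T^{1/(4m-2)}=\rho^{(2k+1)/(2m-1)}\ge\rho^{1-1/\kappa}\ge\rho/\mathrm e .$$

Since $m-k\ge\max\{1,k/\kappa\}$, we also have $1-k/m\ge1/(2\min\{k,\kappa\})$. Substituting into (18) and using $800\,\mathrm e<2200$ completes the proof. ∎

## 5 Conclusion

We examined how far total-delay guarantees for SOCO can be improved on individual delay sequences. For deterministic span algorithms on a high-dimensional ball, with a fixed comparator and known delays, one vector is optimal up to a constant under in-order feedback. Without this property, the worst-case price of storing only $k$ vectors is $\Theta(T^{1/(4k+2)})$ for fixed $k$, and a constant price takes $\Theta(\log T)$ vectors.

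Three questions remain. Our memory lower bound does not cover randomized algorithms or updates that leave the span, such as coordinate-wise ones. Our upper bound computes its weights from the delay sequence in advance. Finally, when $k$ grows with $T$, the two sides of Theorem 3(b) differ by a factor of order $\min\{k,1+\ln\rho\}$.

## References

[Arjevani *et al.*, 2016] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 17, 2016.

[Cutkosky and Orabona, 2018] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

[Drori and Teboulle, 2014] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

[Jacobsen *et al.*, 2026] A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

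[Joulani *et al.*, 2013] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[Kempe *et al.*, 2003] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.

[Lovász, 1979] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1), 1979.

[Lu and Hazan, 2022] Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.

[Marsden *et al.*, 2022] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Peng and Rubinstein, 2023] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

[Qiu *et al.*, 2026] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

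[Quanrud and Khashabi, 2015] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NeurIPS*, 2015.

[Ryabchenko *et al.*, 2026a] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[Ryabchenko *et al.*, 2026b] A. Ryabchenko, I. Attias, and D. M. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026.

[Thune *et al.*, 2019] T. S. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. In *NeurIPS*, 2019.

[Wan *et al.*, 2024] Y. Wan, C. Yao, M. Song, and L. Zhang. Non-stationary online convex optimization with arbitrary delays. In *ICML*, 2024. Extended version, with Y. Ma: arXiv:2305.12131.

[Weinberger and Ordentlich, 2002] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

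[Willems, 1972] J. C. Willems. Dissipative dynamical systems, part II: Linear systems with quadratic supply rates. *Archive for Rational Mechanics and Analysis*, 45, 1972.

[Yang *et al.*, 2025] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Smoothed online convex optimization with delayed feedback. In *IJCAI*, 2025.

[Zhang *et al.*, 2018] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

[Zhang *et al.*, 2021] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In *NeurIPS*, 2021.

[Zimmert and Seldin, 2020] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*, 2020.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

*Correction.* In Step 3 of Section 4.3, the symbol "$\preceq$" after "Hence $U_{\tau_0}$" is a typographical slip and should be deleted. The inequality proved and used there is $U_{\tau_0}\succeq\mathbb E_{\tau_0}U_\tau[I]$.
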